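# Impurity Measures and the Cost of Partitioning Nominal Attributes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A nominal attribute with $n$ values has $2^{n-1}-1$ binary splits. When there are many classes, the requirement that an optimal split be linearly separable need not exclude any of them. We study how the cost of the search then depends on the impurity measure. For measures $\sum_j f(p_j)$, with $f$ a strictly concave rational polynomial of degree $d$, optimal binary splitting is equivalent to Max-$d$-SAT on essentially $n$ variables, up to factors polynomial in the number $N$ of examples. For entropy, finding a split within $\varepsilon$ of the optimum has exactly the same exponential rate as Max-SAT with clauses of unrestricted length; here algorithms may be randomized, and factors polynomial in $N$ and $1/\varepsilon$ are ignored. These equivalences use no complexity hypothesis.

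Strict concavity, however, does not by itself make the search hard. For every number $k$ of classes we construct strictly concave impurity measures whose optimal $L$-way partition can be found exactly, for each fixed $L$, in time polynomial in $n$, $k$ and $\log N$. These measures are not required to be symmetric or smooth.

**Keywords:** decision tree, entropy, exact algorithm, Gini index, impurity, maximum satisfiability, optimal splitting

## 1. Introduction

To test a nominal attribute at a node of a decision tree, one must divide its values among the branches. With two classes, sorting the values leads directly to the best binary split. Coppersmith, Hong and Hosking (1999) were concerned with attributes that have many values and many classes. They proved a geometric condition for optimality under a general concave impurity measure, and left open whether it could simplify the search. For practical use they proposed a heuristic.

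We take up two questions raised by their work. How costly is the search for the measures in common use? And is it hard for every measure that their definition admits?

Let the attribute have $n$ values and let there be $k\ge2$ classes. The data form a table of nonnegative integers, with a nonzero row $\mathbf n^\alpha=(n^\alpha_1,\dots,n^\alpha_k)$ of class frequencies for each value $\alpha$. The total number of examples is $N$. Normalizing a row gives a point $\mathbf p^\alpha$ of the simplex

$$\sigma_{k-1}=\Big\{\mathbf p: p_j\ge0,\ \sum_j p_j=1\Big\}.$$

An impurity measure is a function $i$ on this simplex. The usual choices are the *Gini index* $1-\sum_jp_j^2$ and the *entropy* $-\sum_jp_j\log p_j$.

Given a partition of the values into bins $B_1,\dots,B_L$, let $\mathbf N^\ell=\sum_{\alpha\in B_\ell}\mathbf n^\alpha$, and let $W_\ell$ be the number of examples in bin $\ell$. We wish to minimize the *total impurity*

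$$\sum_\ell W_\ell\, i(\mathbf N^\ell/W_\ell).$$

A *split* is a partition into two nonempty bins.

Section 2 identifies the cost of splitting with that of maximum satisfiability, both for polynomial measures and for entropy. Section 3 relates this to earlier work and to the special position of the Gini index. Section 4 answers the second question in the negative. Examples are in Section 5 and conclusions in Section 6.

## 2. An equivalence between splitting and satisfiability

We begin with the measures to be considered. The first two notions below are those used by Coppersmith et al. (1999).

*Definition 1.* A *concave impurity measure* is a strictly concave function on $\sigma_{k-1}$ that vanishes at the vertices. It is *additive* if $i(\mathbf p)=\sum_jf(p_j)$, where $f$ is strictly concave, does not depend on $k$, and has $f(0)=f(1)=0$. An additive measure is *regular* if one of the following holds.

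(a) $f$ is a polynomial with rational coefficients.

(b) $f$ is infinitely differentiable on $(0,1)$, and for each $r\ge2$ there is a constant $C>1$ such that, for all sufficiently small $p>0$,

$$f(p)\le p^{1/C},\qquad p^{C}\le|f^{(r)}(p)|\le p^{-C}.$$

The Gini index satisfies (a) and entropy satisfies (b). In both cases there is a $C>1$ such that, for small $p$,

$$f(p)\le p^{1/C},\qquad |f''(p)|\ge p^C,\qquad |f'''(p)|\le p^{-C}. \tag{1}$$

In *Max-SAT* we are given $m$ clauses on $n$ Boolean variables, with repetitions allowed, and must find an assignment that violates as few as possible. In *Max-$d$-SAT* each clause has at most $d$ literals.

*Definition 2.* Let $\mu$ be the infimum of the $c$ for which Max-SAT can be solved in time $2^{cn}\,\mathrm{poly}(n,m)$. Define $\mu_d$ in the same way for Max-$d$-SAT. Let $\theta(i)$ be the infimum of the $c$ for which a split with total impurity within $\varepsilon\le1$ of the minimum can be found in time $2^{cn}\,\mathrm{poly}(k,N,1/\varepsilon)$. In all three cases, algorithms may be randomized with bounded error probability.

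Two lemmas show how to encode a formula in a table while spending only one attribute value per variable. Fix a regular measure. Implied constants may depend on $f$, and we assume that $n$ exceeds a suitable constant.

Let $b$ be an even divisor of $n$. Our tables have *ordinary* values $1,\dots,n$, grouped into blocks of size $b$, and two further values called *anchors*. A split is *proper* if it separates the anchors and divides every block in half. We identify a proper split with a vector $\mathbf x\in\{\pm1\}^n$, where $x_\alpha=1$ means that $\alpha$ is in bin 1 with the first anchor. We also read $+1$ as "true".

**Lemma 1.** *One can construct in polynomial time a table on these $n+2$ values, with $n^{O(1)}$ examples, in which all proper splits have the same total impurity and every other split is worse by at least $\gamma=n^{-O(1)}$.*

**Proof:** Use $k_0=n+2$ classes, of which the first $n$ are indexed by the ordinary values. The row of value $\alpha$ is

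$$\Lambda\tau^\alpha\mathbf 1+\mathbf z^\alpha,$$

where $\Lambda$ is a large power of $n$.

For ordinary $\alpha$, put $\tau^\alpha=1$, and let $\mathbf z^\alpha$ be $b$ times the unit vector of class $\alpha$ minus the indicator vector of its block. For each anchor put $\tau^\alpha=n^4$. The anchors' vectors $\mathbf z^\alpha$ are supported on the last two classes, where they equal $(n^3,-n^3)$ and $(-n^3,n^3)$ respectively. Each $\mathbf z^\alpha$ has coordinate sum zero, and $\sum_\alpha\mathbf z^\alpha=\mathbf 0$.

The bins of two proper splits differ only by a permutation of the classes, so their total impurities agree.

For any bin, let $\tau$ and $\mathbf z$ be the sums of $\tau^\alpha$ and $\mathbf z^\alpha$ over the bin. Its class probabilities are $(1+u_j)/k_0$, where $u_j=z_j/(\Lambda\tau)$ and $|u_j|\le n/\Lambda$. By (1) we can choose $\Lambda=n^{O(1)}$ so that $f''$ is within a factor $1\pm n^{-8}$ of $f''(1/k_0)$ on this range.

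Apply Taylor's formula at $1/k_0$ to both bins. The linear terms vanish, and with $T=2n^4+n$ the total impurity is

$$\text{const}-\frac{T\,|f''(1/k_0)|}{2k_0\Lambda}\,(1+\zeta)F,\qquad F=\frac{\|\mathbf z\|^2}{\tau(T-\tau)},\quad|\zeta|\le n^{-8}. \tag{2}$$

A block that has $s$ values in the bin contributes $bs(b-s)$ to $\|\mathbf z\|^2$. Put $V=(T/2)^2\le2n^8$. A proper split then has

$$F=F^*=\frac{2n^6+nb^2/4}{V},\qquad \frac1{n^2}\le F^*\le\frac3{n^2}.$$

If the anchors are together and the other bin has $s$ values, then $F\le b^2s/(2n^4s)\le1/(2n^2)$.

Suppose that the anchors are apart but the split is improper. Let block $h$ have $b/2+\delta_h$ values in bin 1, and put $\Delta=\sum_h\delta_h^2\ge1$ and $\delta=\sum_h\delta_h$. Since $\delta^2\le n\Delta$,

$$F^*-F=F^*-\frac{F^*V-b\Delta}{V-\delta^2}=\frac{b\Delta-F^*\delta^2}{V-\delta^2}\ge\frac{\Delta}{V}\ge\frac1{2n^8}.$$

Thus every improper split has $F\le F^*-1/(2n^8)$, while $|\zeta F|\le3n^{-10}$ for every split. By (1), the factor multiplying $(1+\zeta)F$ in (2) is at least $n^{-O(1)}$. □

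**Lemma 2.** *Let $r\ge2$. Consider $m\ge1$ nonempty clauses on $x_1,\dots,x_n$, each with at most $r$ literals, and let $U(\mathbf x)$ be the number violated. For either sign $\varsigma=\pm1$ one can construct a table on the same $n+2$ values with the following properties.*

(i) *The construction time and the number $N$ of examples are $(nm2^r)^{O(1)}$.*

(ii) *Every improper split is worse than every proper split by more than 1.*

(iii) *The proper split $\mathbf x$ has total impurity $\mathrm{const}+\varsigma\,2^{r-1}\kappa\,U(\mathbf x)$, where*

$$\kappa=\int_{[-1,1]^r}\Psi^{(r)}(y_1+\dots+y_r)\,d\mathbf y,\qquad \Psi(z)=W_1f\Big(\frac{t+z}{W_1}\Big)+W_2f\Big(\frac{t-z}{W_2}\Big).$$

*Here $t=r(b+1)$, and the bin sizes satisfy $W_1-1=W_2\ge n(t+r)$ and do not depend on $\mathbf x$ or $\varsigma$.*

**Proof:** Repeat literals so that each clause has exactly $r$ of them, say $l_1,\dots,l_r\in\{\pm1\}$. The product $\prod_a(1-l_a)$ is $2^r$ if the clause is violated and 0 otherwise. Expanding, we write $\varsigma2^rU(\mathbf x)$ as a sum of $m2^r$ terms

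$$\beta\,\xi_1\cdots\xi_r,$$

where $\beta=\pm1$ and each factor $\xi_a$ is either a variable or the constant 1.

For each term, create one new class for every $\mathbf s\in\{\pm1\}^r$ with $\prod_as_a=\beta$. Each position $a=1,\dots,r$ contributes examples of this class as follows.

- If $\xi_a=x_\alpha$, value $\alpha$ receives $2+2s_a$ examples, every other value of its block receives 2, and each anchor receives $1-s_a$.
- If $\xi_a=1$, the first anchor receives $b+1+s_a$ examples and the second receives $b+1-s_a$.

In a proper split, position $a$ therefore puts $b+1+s_a\xi_a$ examples in bin 1 and $b+1-s_a\xi_a$ in bin 2. The class has frequencies $t\pm\sum_as_a\xi_a$ in the two bins. As $r\ge2$, each $s_a$ sums to zero over the classes of a term. Each term thus adds exactly $2^{r-1}t$ examples to each bin.

Give the first anchor one further example, in a class of its own. The number of new examples is $M=m4^rt+1$. Adjoin all the new classes to the table of Lemma 1, after multiplying the entries of that table by an integer $\Lambda'\ge nM$.

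We bound the effect of the new examples on any bin. An old class with frequency $c$ contributes $Wf(c/W)$ to a bin of size $W$. Its derivative in $W$ is $f(p)-pf'(p)$ with $p=c/W\le1/2$, and this is bounded. By (1), each new class contributes at most $W(M/W)^{1/C}$. Hence the total impurity of any split changes by

$$O\big(nM+M^2(\Lambda'n^{O(1)})^{1-1/C}\big).$$

For a suitable $\Lambda'=(nM)^{O(1)}$ this is at most $\Lambda'\gamma/4$, and $\Lambda'\gamma>2$. This proves (i) and (ii).

Over proper splits the bin sizes are constant, and so is the contribution of the old classes and of the single extra example. The classes of a term contribute

$$\sum_{\mathbf s\in\{\pm1\}^r}\frac{1+\beta\prod_as_a}{2}\,\Psi\Big(\sum_as_a\xi_a\Big)=\frac12\sum_{\mathbf s}\Psi\Big(\sum_as_a\Big)+\frac{\beta\,\xi_1\cdots\xi_r}{2}\sum_{\mathbf s}\Big(\prod_as_a\Big)\Psi\Big(\sum_as_a\Big).$$

The last sum equals $\kappa$, by the fundamental theorem of calculus in each variable. Summing over the terms gives (iii). □

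*Remark.* All the unwanted terms cancel exactly. The construction can therefore exploit a derivative of high order, even when its effect is far smaller than that of the second derivative.

We can now state the equivalence.

**Theorem 1.** *Let $i(\mathbf p)=\sum_jf(p_j)$ be a regular additive measure.*

(i) *If $f$ is a polynomial of degree $d$, then finding an optimal split and solving Max-$d$-SAT reduce to each other, by deterministic reductions that run in time polynomial in $n,k,N$ and in $n,m$ respectively. A table with $n$ values yields formulas with $n$ variables, and a formula with $n$ variables yields tables with at most $n+3$ values. Moreover,*

$$\theta(i)=\mu_d.$$

(ii) *If $f$ is not a polynomial, such a reduction from Max-$d$-SAT exists for every fixed $d$, and $\theta(i)\ge\sup_d\mu_d$.*

(iii) *If $i$ is entropy, then*

$$\theta(i)=\mu.$$

**Proof:** We first note how to meet the balance requirement. Negating the variables of a block one at a time changes their sum in steps of 2, from an even number to its negative. So for any assignment, negating a prefix of one of the lengths $0,\dots,b-1$ balances the block. Among the $b^{n/b}$ resulting changes of variables, at least one turns a given optimal assignment into a proper split.

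*From Max-$d$-SAT to splitting.* Make $n$ even and take $b=n$. If $f$ is a polynomial of degree $d$, take $r=d$. Otherwise take a fixed even $r\ge d$. We have

$$\Psi^{(r)}(z)=W_1^{1-r}f^{(r)}\Big(\frac{t+z}{W_1}\Big)+(-1)^r\,W_2^{1-r}f^{(r)}\Big(\frac{t-z}{W_2}\Big). \tag{3}$$

In the polynomial case $f^{(r)}$ is a nonzero constant and $W_1=W_2+1$. In the other case, for $|z|\le r$ both arguments lie in $[1/N,1/n]$, so Definition 1(b) applies and the two terms have one fixed sign. In either case $|\kappa|\ge N^{-O(1)}$.

Apply Lemma 2 for all $n$ changes of variables and both signs. For the right change of variables and the sign with $\varsigma\kappa>0$, any split within $\min(1,|\kappa|)$ of the optimum gives an optimal assignment. We return the best assignment obtained. This proves (ii) and one direction of (i).

*From Max-SAT to entropy.* For entropy and even $r$, formula (3) becomes

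$$\Psi^{(r)}(z)=-(r-2)!\,\{(t+z)^{1-r}+(t-z)^{1-r}\}.$$

Using $t\pm z\le r(b+2)$ and $r!\ge(r/e)^r$, we obtain

$$|\kappa|\ge\frac{2^r(r-2)!}{\{r(b+2)\}^{r-1}}\ge(3b+6)^{-r}. \tag{4}$$

Fix $\delta>0$ and an even $b$ with $b^{1/b}\le2^\delta$. Given a formula with $m$ clauses, let $r$ be the least positive even integer with $r\ge\delta^{-1}\log_2(m+1)$.

We shorten the clauses by the branching method of Schuler (2005). We may assume that no clause mentions a variable twice. Take the first clause that is not yet satisfied and has more than $r$ unassigned literals. In one branch, replace it by its first $r$ unassigned literals. In the other, set these $r$ literals false. Continue until no such clause remains.

A path takes the second branch at most $n/r$ times, and is determined by the multiset of clauses at which it does so. There are therefore at most $(m+1)^{n/r}\le2^{\delta n}$ leaves.

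Shortening never turns a violated clause into a satisfied one. Also, an optimal assignment reaches a leaf with the truth value of every clause unchanged, by taking the second branch exactly when it falsifies the $r$ literals. It thus suffices to solve the formulas at the leaves.

At each leaf, pad the variables to a multiple of $b$, try all changes of variables, and apply Lemma 2 with $\varsigma=-1$ and $\varepsilon=(3b+6)^{-r}$. For fixed $\delta$, both $N$ and $1/\varepsilon$ are polynomial in $n$ and $m$. By (4), one of the $O(2^{2\delta n})$ calls gives an optimal assignment. Hence $\mu\le\theta(i)+2\delta$ for every $\delta>0$.

*From polynomial splitting to Max-$d$-SAT.* Now use variables $y_\alpha\in\{0,1\}$ to indicate membership of bin 1. A product $l_1\cdots l_h$ of 0–1 literals is the indicator that a clause of length $h$ is violated. Also,

$$-l_1\cdots l_h=-1+\sum_{a=1}^h l_1\cdots l_{a-1}(1-l_a). \tag{5}$$

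Minimizing a sum of signed products of literals is therefore a Max-SAT problem, with the same variables and with clauses no longer than the products.

Fix $w\in\{1,\dots,N-1\}$. The quantities $W_1$ and $N^\ell_j$ are affine in $\mathbf y$. On splits with $W_1=w$, multiply the total impurity by $\{w(N-w)\}^{d-1}$ and by a common denominator of the coefficients of $f$. The result is an integer polynomial in $\mathbf y$ of degree at most $d$, whose coefficients have absolute sum $N^{O(1)}$.

Add a penalty $(W_1-w)^2$ with a sufficiently large coefficient $N^{O(1)}$. Since $d\ge2$, identity (5) gives a Max-$d$-SAT instance of polynomial size. Trying every $w$ completes the proof of (i).

*From entropy to Max-SAT.* For $u\ge0$,

$$u\log u=\int_0^\infty\frac{u(1-e^{-\lambda})-(1-e^{-\lambda u})}{\lambda^2}\,d\lambda,$$

since both sides are continuous, vanish at $u=0$ and $u=1$, and have second derivative $1/u$. For integer $u$ the integrand is bounded in absolute value by both $u^2/2$ and $u/\lambda^2$.

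Apply this to every $N^\ell_j$, and restrict the integral to the interval from $\lambda_0=\varepsilon/(16N^2)$ to $\lambda_1=16N/\varepsilon$. The terms linear in $u$ sum to a constant. So, with error at most $\varepsilon/8$, the total impurity of a split is

$$\text{const}+W_1\log W_1+W_2\log W_2+\sum_{\ell,j}\int_{\lambda_0}^{\lambda_1}\big(1-e^{-\lambda N^\ell_j}\big)\frac{d\lambda}{\lambda^2}. \tag{6}$$

Draw a random clause as follows. Choose $(\ell,j)$ uniformly, and choose $\lambda\in[\lambda_0,\lambda_1]$ with density proportional to $\lambda^{-2}$. For each $\alpha$ independently, include the literal "$\alpha$ is in bin $\ell$" with probability $1-e^{-\lambda n^\alpha_j}$.

Given $\ell$, $j$ and $\lambda$, a split satisfies this clause with probability $1-e^{-\lambda N^\ell_j}$. The last sum in (6) is therefore $R$ times the probability that the clause is satisfied, where $R=2k(1/\lambda_0-1/\lambda_1)$.

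Draw $m=O(nR^2/\varepsilon^2)$ clauses; polynomially many bits of precision suffice for this sampling. By Hoeffding's inequality and a union bound, with probability at least $0.9$ the sample estimates that sum within $\varepsilon/8$ for all splits simultaneously.

For each $w$, minimize the number of satisfied clauses plus $(m+1)(W_1-w)^2$. By (5) this is a Max-SAT instance with $n$ variables and $\mathrm{poly}(k,N,1/\varepsilon)$ clauses. When $w$ is the size of bin 1 in an optimal split, its solution is within $\varepsilon/2$ of optimal. Evaluate all the splits obtained to accuracy $\varepsilon/4$ and return the best. This shows that $\theta(i)\le\mu$, and proves (iii). □

*Remark.* The lower bounds apply in particular to exact optimization. The upper bound for entropy allows an additive error $\varepsilon$, and we do not claim it for the exact problem.

## 3. Other results and the case of the Gini index

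Breiman et al. (1984) showed that $n-1$ candidate splits suffice for two classes. For more classes, Chou (1991), Burshtein et al. (1992) and Coppersmith et al. (1999) showed that optimal bins are separated by hyperplanes. The number of separable splits is polynomial in $n$ for fixed $k$. But Cover's (1965) formula shows that it can be at least $2^{n-2}-1$ once $k>n/2$.

Laber et al. (2018) proved that binary splitting is NP-hard for entropy. Laber and Murtinho (2018) related the Gini problem to Euclidean clustering by sums of squares, which is NP-hard even for two clusters (Aloise et al., 2009). For that clustering problem, a recent preprint (arXiv:2612.26377) gives conditional lower bounds on the exponent of $n$, up to a constant factor, in terms of the dimension and the number of clusters. These results do not identify the base of the exponential when $k$ is unrestricted.

Williams (2005) proved that $\mu_2\le\omega/3$, where $\omega<2.376$ is the exponent of matrix multiplication. Theorem 1(i) therefore gives an optimal Gini split in time $1.732^n\,\mathrm{poly}(k,N)$. This bound is essentially known: Aman et al. (2024) adapted Williams's algorithm to clustering with two means. What Theorem 1 adds is a reduction in both directions for every degree, and for entropy. The idea of classifying optimization problems by polynomial degree, through reductions that nearly preserve the number of variables, appears for Boolean constraint problems in Jansen and Włodarczyk (2020).

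Some conditional consequences follow at once.

1. Unless P = NP, no regular additive measure has a polynomial-time algorithm for the optimal split.
2. If $\mu=1$, exhaustive search has the best possible exponential rate for entropy.
3. If $\mu_3=1$, the positive multiples of the Gini index are the only regular additive measures with $\theta(i)<1$.

We do not assert that $\mu$ or $\mu_3$ equals 1. Exponential-time hypotheses for satisfiability have recently been called into question (see MIT Hardness Group et al., 2026). Theorem 1 holds whatever these constants are, and it transfers faster algorithms as well as lower bounds. In particular, any improvement in the exponential rate for Max-SAT is the same improvement in $\theta$ for entropy.

## 4. A new impurity measure with a polynomial search

The search is easy for a measure of the form

$$i_0(\mathbf p)=\min_{1\le a\le K}\mathbf w^a\cdot\mathbf p, \tag{7}$$

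such as the misclassification rate $1-\max_jp_j$. One tries every assignment of vectors $\mathbf w^a$ to the bins and sends each value to its cheapest bin. Such a measure is not strictly concave, and it gives zero gain to many informative splits.

A strictly concave measure needs infinitely many vectors in (7). We shall arrange them in a tree, in such a way that their differences divide any $n$ given points in only polynomially many ways. The first lemma supplies the directions in which the tree branches. Its proof uses a rank-preserving substitution of the kind introduced by Gabizon and Raz (2008). We write $\mathbf e_j$ for the $j$th unit vector.

**Lemma 3.** *Given $j\le k$ and an integer $Q\ge2$, one can compute in time $\mathrm{poly}(k,\log Q)$ a rational $\rho\in(0,1/Q]$ and a curve $\mathbf c(m)\in\mathbb R^k$, whose coordinates are rational polynomials of degree less than $2k$, with the following properties.*

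(i) *$\|\mathbf c(m)-\mathbf e_j+(m/Q)\mathbf 1\|_\infty\le1/Q$ for $m=0,\dots,Q$.*

(ii) *Let $S_1,\dots,S_k$ be disjoint subsets of $\{0,\dots,Q\}$, each of size 1 or 2. Let $\mathbf s_a=\sum_{m\in S_a}\pm\mathbf c(m)$, with arbitrary signs. Then for every $\mathbf p\in\sigma_{k-1}$, some $a$ has $|\mathbf s_a\cdot\mathbf p|>\rho$.*

**Proof:** Let $q_m(X)=1+mX+\dots+(mX)^{2k-1}$. Any $2k$ or fewer of these polynomials are linearly independent, by Vandermonde's determinant. Hence so are the signed sums $P_a=\sum_{m\in S_a}\pm q_m$, for $a=1,\dots,k$.

The polynomial $\Delta(X)=\det\big(P_a(X^h)\big)_{a,h=1}^k$ is not identically zero. Indeed, after an invertible linear change the $P_a$ have distinct degrees. By the rearrangement inequality, exactly one term of the determinant then has the highest degree.

The coefficients of $\Delta$ are integers bounded by $H=k!(4kQ^{2k})^k$. Fix $X=H+2$, which is too large to be a root. Define

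$$\mathbf y(m)=\big(q_m(X),\dots,q_m(X^k)\big),\qquad Y=2k(QX^k)^{2k},\qquad Z=1+k!(2QY)^k,$$

$$\mathbf c(m)=\mathbf e_j-\frac mQ\mathbf 1+\frac{\mathbf y(m)}Z,\qquad\rho=(4kQZ)^{-k}.$$

For $0\le m\le Q$ the entries of $\mathbf y(m)$ lie between 0 and $Y$, so (i) holds.

Let $\mathbf S$ be the matrix with rows $\mathbf s_a$. Then $QZ\mathbf S$ is an integer matrix whose determinant is congruent to $Q^k\Delta(X)$ modulo $Z$. Since $0<|Q^k\Delta(X)|<Z$, we have $|\det\mathbf S|\ge(QZ)^{-k}$. The entries of $\mathbf S$ are at most 4 in absolute value, so Cramer's rule gives

$$1/k\le\max_hp_h\le k!\,4^{k-1}(QZ)^k\,\|\mathbf S\mathbf p\|_\infty.$$

As $k\cdot k!\le k^k$, this implies (ii). □

We now construct the measure. Let $i_0$ be as in (7), with rational vectors, and suppose that it vanishes at the vertices. Let $\eta\in(0,1)$ be rational.

Take $K$ infinite binary trees. Number the $K2^D$ nodes of level $D$ consecutively, and call the children of a node $u$ by the names $u0$ and $u1$. Each node carries a vector $\mathbf v(u)$ and a closed box in $[0,1]^k$. The roots carry the vectors $\mathbf w^a$ and the whole cube.

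At level $D$ put

$$j=1+(D\bmod k),\qquad\lambda_D=(2/3)^{\lfloor D/k\rfloor},\qquad Q_D=24K4^D.$$

Let $\mathbf c_D$ and $\rho_D$ be given by Lemma 3. Put $\epsilon_0=\eta/4$ and $\epsilon_{D+1}=\epsilon_D\rho_D/16$. The $j$th side of a box at level $D$ will have length $\lambda_D$, and no side will be longer. The children of a node $u$ at level $D$ are defined in four steps.

1. Let $x_u$ be the midpoint of the $j$th side of its box. Let $m_u$ be the integer nearest to $Q_Dx_u$ that is congruent to the number of $u$ modulo $K2^D$, taking the smaller in a tie. The $m_u$ are distinct and lie in $\{0,\dots,Q_D\}$, and $u$ can be recovered from $m_u$.
2. In each side of the box take a fraction of least denominator, again the smaller in a tie. These fractions, which can be found by continued fractions, form a vector $\mathbf r(u)$. Put $\mathbf d(u)=\mathbf c_D(m_u)$ if $\mathbf c_D(m_u)\cdot\mathbf r(u)\ge0$, and $\mathbf d(u)=-\mathbf c_D(m_u)$ otherwise.
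3. Put $\mathbf v(u0)=\mathbf v(u)$ and $\mathbf v(u1)=\mathbf v(u)+\epsilon_D\mathbf d(u)$.
4. Give one child the lower two-thirds of the box in coordinate $j$, and the other the upper two-thirds. The lower part goes to $u1$ if the sign in step 2 was positive, and to $u0$ otherwise.

The data of a given node can be computed in time polynomial in $D$, $k$ and the lengths of the descriptions of $i_0$ and $\eta$.

Since $\|\mathbf d(u)\|_\infty\le2$, the vectors along an infinite path $\pi$ from a root converge to a limit $\mathbf v(\pi)$. If $u$ has level $D$, and $w$ is a descendant of $u$ or a path through $u$, then

$$|(\mathbf v(w)-\mathbf v(u))\cdot\mathbf p|\le4\epsilon_D\qquad(\mathbf p\in\sigma_{k-1}). \tag{8}$$

Define

$$\psi(\mathbf p)=\min_\pi\mathbf v(\pi)\cdot\mathbf p,\qquad i(\mathbf p)=\psi(\mathbf p)-\sum_jp_j\psi(\mathbf e_j). \tag{9}$$

The minimum exists by compactness. Every node vector is also a path vector, because a path may continue through 0-children forever.

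**Lemma 4.** *The function $i$ is a concave impurity measure, and $|i-i_0|\le\eta$. Let $D^*=O(k\log(N+1))$ be the least level with $\lambda_{D^*}<1/N^2$. If the coordinates of $\mathbf p$ have denominators at most $N$, then $\psi(\mathbf p)=\mathbf v(w)\cdot\mathbf p$ for some node $w$ of level $D^*$.*

**Proof:** We first show that if a path attains the minimum at $\mathbf p$, then all its boxes contain $\mathbf p$.

Suppose that $\mathbf p$ lies in the box of a node $u$ of level $D$, but not in that of its child $u'$. Then $|p_j-x_u|>\lambda_D/6$. By step 1 and Lemma 3(i), $\mathbf c_D(m_u)\cdot\mathbf p$ differs from $p_j-x_u$ by at most $\lambda_D/12$. By step 4, the other child $u''$ therefore satisfies

$$(\mathbf v(u')-\mathbf v(u''))\cdot\mathbf p>\epsilon_D\lambda_D/12>4\epsilon_{D+1}.$$

By (8), no path through $u'$ attains the minimum. This proves the claim.

The function $\psi$ is concave, being a minimum of linear functions. Suppose that equality holds in the concavity inequality at a proper convex combination of $\mathbf p$ and $\mathbf q$. A path that attains the minimum there must attain it at both $\mathbf p$ and $\mathbf q$. Both points then lie in all its boxes, so $\mathbf p=\mathbf q$. Thus $i$ is strictly concave, and it vanishes at the vertices by (9).

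By (8), $i_0-\eta\le\psi\le i_0$. In particular $-\eta\le\psi(\mathbf e_j)\le0$, and so $|i-i_0|\le\eta$.

Finally, an interval shorter than $1/N^2$ contains at most one fraction with denominator at most $N$. So on a minimizing path for $\mathbf p$, every node $u$ of level at least $D^*$ has $\mathbf r(u)=\mathbf p$. Step 2 gives $\mathbf d(u)\cdot\mathbf p\ge0$ for these nodes. The node of level $D^*$ on the path therefore already attains the minimum. □

Call two distinct nodes $u,u'$ of level $D$ *close at* $\mathbf p$ if $|(\mathbf v(u)-\mathbf v(u'))\cdot\mathbf p|\le8\epsilon_D$. The *child pairs* of $\{u,u'\}$ are the four pairs consisting of a child of $u$ and a child of $u'$.

**Lemma 5.** *Let $\mathbf p\in\sigma_{k-1}$.*

(i) *For every real $c$, at most $K+kD$ nodes of level $D$ have $|\mathbf v(u)\cdot\mathbf p-c|\le8\epsilon_D$.*

(ii) *At most $K^2+7kD(K+kD)$ pairs of level $D$ are close at $\mathbf p$. For rational $\mathbf p$ they can be listed in time polynomial in $D$ and the length of the data.*

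**Proof:** If a node satisfies the inequality in (i), its parent satisfies the inequality for the preceding level. If both children of a node $u$ of level $D$ do so, then

$$|\mathbf d(u)\cdot\mathbf p|\le16\epsilon_{D+1}/\epsilon_D=\rho_D. \tag{10}$$

By Lemma 3(ii), fewer than $k$ nodes of that level satisfy (10). The count therefore grows by less than $k$ per level, which proves (i).

A close pair of level $D+1$ is either a pair of siblings or a child pair of a close pair, since $8\epsilon_{D+1}+4\epsilon_D\le8\epsilon_D$. For siblings the parent satisfies (10), so there are fewer than $k$ such pairs.

Say that a close pair $\{u,u'\}$ of level $D$ *branches* if at least two of its child pairs are close. Subtracting the two inequalities gives

$$|(a\,\mathbf d(u)+a'\mathbf d(u'))\cdot\mathbf p|\le\rho_D$$

for some $a,a'\in\{0,\pm1\}$, not both zero. By Lemma 3(ii), no $k$ branching pairs are pairwise disjoint. A maximal disjoint family thus contains fewer than $2k$ nodes, and every branching pair meets it. By (i), each node lies in at most $K+kD$ close pairs.

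Hence at most $2k(K+kD)$ pairs branch, and each increases the count by at most 3. The count grows by at most $7k(K+kD)$ from level $D$ to level $D+1$, which gives the stated bound.

To list the pairs, begin with the roots and proceed level by level. Test the child pairs of the pairs already found, and the sibling pairs whose parent satisfies (10). To find these parents, locate the real roots of the polynomials $\mathbf c_D(m)\cdot\mathbf p\pm\rho_D$ by Sturm sequences and bisection. This yields the fewer than $k$ integers $m\in[0,Q_D]$ with $|\mathbf c_D(m)\cdot\mathbf p|\le\rho_D$. Each determines at most one node. □

**Theorem 2.** *Let $i_0$ be a minimum of finitely many rational linear functions that vanishes at the vertices of $\sigma_{k-1}$, and let $\eta\in(0,1)$ be rational. Then (9) defines a strictly concave impurity measure $i$, with $|i-i_0|\le\eta$, that has the following properties.*

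(i) *At rational points, $i$ is rational and can be evaluated exactly in polynomial time.*

(ii) *For each fixed $L$, an optimal $L$-way partition for $i$ can be found exactly in polynomial time.*

*The algorithms are deterministic and uniform in $k$. The time in (ii) is polynomial in $n$, $k$, $\log N$ and the lengths of the descriptions of $i_0$ and $\eta$.*

**Proof:** The first assertion is in Lemma 4.

For (i), let $N$ bound the denominators of $\mathbf p$, and descend from the roots to level $D^*$. At level $D$, keep only those generated nodes whose value $\mathbf v(u)\cdot\mathbf p$ is within $4\epsilon_D$ of the least value generated at that level. Then generate their children. By Lemma 5(i), at most $K+kD$ nodes are kept. Every node has value at least $\psi(\mathbf p)$, so by (8) a minimizing path is never discarded. By Lemma 4, the least value at level $D^*$ is $\psi(\mathbf p)$.

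For (ii), define the *pattern* of a vector $\mathbf a$ to be $(\operatorname{sign}\mathbf a\cdot\mathbf p^\alpha)_\alpha\in\{-1,0,1\}^n$. The pattern of a pair of nodes is that of the difference of their vectors. Form a list $\mathcal F$ containing the zero pattern and, with both signs, the patterns of

- all pairs of roots;
- all child pairs of pairs of level $D<D^*$ that are close at some $\mathbf p^\alpha$;
- all vectors $\mathbf c_D(m)$ with $D<D^*$ and $m\in\{0,\dots,Q_D\}$.

The second group can be listed in polynomial time by Lemma 5. In the third group, the pattern changes only at real roots of $n$ polynomials of degree less than $2k$. It suffices to take $m=0$ and the integers within distance 1 of these roots. So $\mathcal F$ can be computed in polynomial time.

We claim that $\mathcal F$ contains the pattern of any two distinct nodes $w,w'$ of level $D^*$. Let $D$ be the first level at which their ancestors are distinct and are not close at any $\mathbf p^\alpha$. If there is no such level, put $D=D^*$. By (8), the ancestors at level $D$ have the same pattern as $w,w'$. By the choice of $D$, these ancestors are roots, or siblings, or a child pair of a pair that is close at some $\mathbf p^\alpha$. In each case their pattern is in $\mathcal F$.

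Now take an optimal partition. By Lemma 4 there are nodes $w_1,\dots,w_L$ of level $D^*$ for which its total impurity is

$$\sum_\ell\mathbf v(w_\ell)\cdot\mathbf N^\ell+\text{const},$$

where the constant is the same for all partitions. As in the optimality conditions of Chou (1991) and Coppersmith et al. (1999), move each value $\alpha$ to the first bin $\ell$ that minimizes $\mathbf v(w_\ell)\cdot\mathbf n^\alpha$. The displayed expression does not increase, and it is an upper bound for the total impurity of the new partition. The new partition is therefore optimal too.

This partition is determined by $\binom L2$ patterns from $\mathcal F$. Try all such choices, discard any that do not define a partition, and evaluate the rest using (i). If the best has empty bins, fill them by subdividing other bins; by concavity this cannot increase the total impurity. □

*Remark.* The polynomial has high degree, and the departure of $i$ from $i_0$ is very small. Theorem 2 establishes what strict concavity permits. We do not propose this measure as a practical splitting rule.

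## 5. Examples

A small calculation shows the mechanism of Lemma 2. Take a term with $r=4$ and $\beta=1$, and for simplicity let $t=4$ and ignore all other classes. The eight classes of the term have the frequencies in Table 1, up to order. The Gini index is the same in the two cases. Entropy distinguishes them, and so detects the parity of four variables.

*Table 1.* Total impurity of the eight classes of one term.

| $\xi_1\xi_2\xi_3\xi_4$ | Bin 1 | Bin 2 | Gini index | Entropy |
|---|---|---|---|---|
| $+1$ | 8, 0, 4, 4, 4, 4, 4, 4 | 0, 8, 4, 4, 4, 4, 4, 4 | 54 | 121.99 |
| $-1$ | 6, 6, 6, 6, 2, 2, 2, 2 | 2, 2, 2, 2, 6, 6, 6, 6 | 54 | 124.71 |

Next consider the family $f(p)=(p-p^q)/(q-1)$, with $q>0$. It contains the Gini index at $q=2$ and entropy in the limit $q\to1$. For integer $q\ge2$, Theorem 1 gives $\theta=\mu_q$. For noninteger $q$, every derivative of order at least 2 is a nonzero multiple of a power of $p$, so $\theta\ge\sup_d\mu_d$. The same bound holds for $f(p)=\sqrt{p(1-p)}$, whose $r$th derivative is asymptotic at 0 to a nonzero multiple of $p^{1/2-r}$.

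Finally we apply Theorem 2. With the misclassification rate as $i_0$, we have $K=k$. This gives a strictly concave measure whose optimal partitions can be found, for fixed $L$, in time polynomial in $n$, $k$ and $\log N$.

One can also stay close to the Gini index. For a fixed positive integer $s$, let

$$i_0(\mathbf p)=\min_{\mathbf q}\big\{(1+\|\mathbf q\|^2)\mathbf 1-2\mathbf q\big\}\cdot\mathbf p=1-\|\mathbf p\|^2+\min_{\mathbf q}\|\mathbf p-\mathbf q\|^2,$$

where $\mathbf q$ ranges over the at most $k^s$ points of the simplex whose coordinates are multiples of $1/s$. The empirical distribution of $s$ draws from $\mathbf p$ has mean squared distance at most $1/s$ from $\mathbf p$, so the last term is at most $1/s$. Taking $\eta=1/(2s)$ gives a strictly concave measure with a polynomial search that is within $2/s$ of the Gini index, for every $k$.

## 6. Conclusions

When both the values and the classes are numerous, the cost of finding the best binary split is governed by the form of the impurity measure. An additive measure given by a rational polynomial of degree $d$ has the complexity of Max-$d$-SAT. Entropy, optimized to a prescribed additive accuracy, has the exponential rate of unrestricted Max-SAT. Yet there are strictly concave measures for which the geometric condition for optimality does lead to an exact polynomial search.

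Two questions remain. We do not know whether the equivalence for entropy extends to exact optimization. Nor do we know whether a strictly concave measure with a polynomial search can be symmetric in the classes.
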